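\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,framed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\mean}{\mathsf{e}}
\newcommand{\MCP}{\mathrm{MCP}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\av}{av}
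\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Exact Demixing of Sparse Signals beyond the Convex Phase Transition
using Non-convex Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the separation of $K$ signals, each sparse in its own orthonormal
basis, from $m=\delta n$ observations of their sum through a known invertible
link. In experiments, non-convex penalties need fewer measurements than
$\ell_1$ for this task. We prove that a polynomial-time non-convex method has
this advantage, and we quantify it. The bases are deterministic and need only
have coherence $o(1/\log n)$, which cannot be relaxed to $O(1/\log n)$. The
coefficients are independent, with arbitrary bounded symmetric laws, and a
constant fraction of them are nonzero. A fixed number of self-tuned proximal
steps followed by one linear program recovers all coefficients \emph{exactly}
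once $\delta$ exceeds an explicit threshold. For the minimax concave penalty
(MCP), this threshold is strictly below that of $\ell_1$ demixing for
\emph{every} amplitude law, by a margin depending only on the sparsity levels.
For amplitudes of wide dynamic range it approaches the information-theoretic
limit. We also identify, through a Fisher information formula, the exact
sampling ratio at which unfolded proximal networks with arbitrary thresholding
functions become able to reach small error. Our proximal steps attain it.
\end{abstract}

\section{Introduction}\label{sec:intro}

The main practical argument for non-convex regularization in demixing is that
it works with too few measurements for convex methods. We ask whether this can
be proved for the bases that are actually used, such as spikes and cosines.
The observations are
\begin{equation}\label{eq:model}
y_i=g(\inner{a_i}{x^\ast}),\quad i=1,\dots,m,\qquad
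x^\ast=\Phi_1\beta_1^\ast+\dots+\Phi_K\beta_K^\ast\in\R^n,
\end{equation}
where each $\Phi_k$ is orthogonal and $\beta_k^\ast$ has about $\rho_kn$
nonzero entries. The goal is to find every $\beta^\ast_k$.

Soltani and Hegde \cite{SH} gave greedy algorithms for this model. Takbiri
\cite{Tak} introduced folded-concave penalties for it and reported an earlier
phase transition than that of $\ell_1$. The theory in \cite{Tak} requires
sparsity $O(\sqrt n)$ and has unspecified constants, so it does not compare
thresholds. On the convex side, the threshold is $m/n=\sum_k\psi(\rho_k)$ for
randomly rotated bases \cite{ALMT,MT}, where $\psi$ is the Donoho--Tanner
curve \cite{DT}. For structured matrices, $\ell_1$ recovery of random signals
is studied in \cite{CR,Tro} and recently in \cite{Chen,Proj}.

Results beyond the $\ell_1$ threshold are of two kinds. Khajehnejad et al.\
\cite{KXAH} proved that reweighted $\ell_1$ minimization \cite{CWB} improves
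it for Gaussian matrices, provided that the amplitude law has enough mass near
zero. Message passing with non-convex denoisers improves it in the sense of
vanishing mean square error \cite{DJM,Krz,Zheng}. Mean square statements
extend to some deterministic matrices of coherence $n^{-1/2+o(1)}$
\cite{DSL,WZF,GJKP}. For Gaussian matrices, restricted eigenvalue bounds at
linear sparsity turn a small error into exact recovery. Such bounds are false
in demixing: spikes and Hadamard vectors have linear dependencies of size
$2\sqrt n$, which a mean square bound cannot detect. To our knowledge, no
efficient method was known to demix exactly beyond the convex threshold for
spikes and cosines, or under any coherence assumption.

\subsection{Contributions}
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{Algorithm (Sec.~\ref{sec:algorithm}).} We analyze an
over-relaxed proximal iteration that selects its penalties from the data. Its
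state evolution holds at \emph{every coordinate}, under vanishing coherence
alone (Theorem~\ref{thm:se}).
\item \textbf{Exact recovery (Sec.~\ref{ssec:main}).} One further linear
program returns the signal exactly above an explicit threshold
(Theorem~\ref{thm:main}). Restricted strong convexity is replaced by an
inequality that converts mean square accuracy into a bound over the whole null
space (Lemma~\ref{lem:null}).
\item \textbf{Separation (Sec.~\ref{ssec:sep}).} For all sparsity levels with
$\sum_k\psi(\rho_k)\le1$, there is an interval of sampling ratios on which MCP
succeeds and every weighted $\ell_1$ program fails, whatever the amplitude
laws (Theorem~\ref{thm:sep}). Constant-modulus amplitudes are included.
\item \textbf{Optimality (Sec.~\ref{ssec:opt}).} We determine the threshold of
unfolded proximal networks with trainable nonlinearities
(Theorem~\ref{thm:opt}), a type of method proposed in \cite{Tak}.
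\end{enumerate}
The iteration is a multi-component form of orthogonal AMP \cite{MP,RSF}, with
risk-based tuning in the spirit of \cite{XMY}. The minimax curve of MCP
thresholding is due to Donoho, Johnstone and Montanari \cite{DJM}. Other
borrowed ideas are credited where they are used.

\section{Problem Formulation}\label{sec:formulation}

\subsection{Model and assumptions}

Fix $K\ge1$ and $\delta\in(0,1]$ with $(K,\delta)\ne(1,1)$. Let $n\to\infty$
with $m=\lfloor\delta n\rfloor$, and put $N=Kn$ and
$B=[\Phi_1\ \cdots\ \Phi_K]$. Vectors in $\R^N$ consist of $K$ blocks. Let $A$
have rows $a_i$, let $\Pi=A^\dagger A$ project onto its row space, and put
$Q=\Pi/\delta-I$.

\begin{assumption}[Link]
$g$ is known and strictly increasing. The data therefore determine
$b=A^\dagger g^{-1}(y)=\Pi B\beta^\ast$.
\end{assumption}

\begin{assumption}[Incoherence]\label{as:incoh}
The entries of $\Phi_k^\top\Phi_l$ for $k\ne l$, and of $\Phi_k^\top Q\Phi_l$
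for all $k,l$, are at most $\varepsilon$ in absolute value, where
$\varepsilon\log n\to0$.
\end{assumption}

\begin{assumption}[Signal]
The entries of $\beta^\ast$ are independent. Those of block $k$ are copies of
a fixed bounded symmetric variable $X_k$ with
$\rho_k=\Prob\{X_k\ne0\}\in(0,1)$.
\end{assumption}

These assumptions are in force throughout, and all matrices are deterministic.
Gaussian sensing is covered by conditioning on $A$. In that case
$x^\top\Pi x$ has a Beta law for each unit vector $x$, so by polarization and
a union bound the entries of $\Phi_k^\top Q\Phi_l$ are $O(\sqrt{\log n/n})$
with probability tending to one. Thus the design of \cite{Tak} (spikes, DCT,
Gaussian $A$) is included.

Let $S$ be the support of $\beta^\ast$, and let $\cN=\ker(\Pi B)$. The
symmetric matrix $H=I-\delta^{-1}B^\top\Pi B$ satisfies
\begin{equation}\label{eq:H}
\max_{i,j}|H_{ij}|\le2\varepsilon,\qquad \norm H\le L:=K/\delta,\qquad
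Hh=h\quad(h\in\cN).
\end{equation}
We write $Z$ for an independent standard normal variable, $\av$ for the
average of the entries of a vector, $\clip$ for truncation to $[-1,1]$, and
$\soft_\lambda$ for soft thresholding. An event holds \emph{w.h.p.}\ if its
probability tends to one. It holds \emph{with overwhelming probability} if its
complement has probability $O(n^{-C})$ for every $C$. A function on $\R^d$ is
\emph{regular} if it is odd and $C^2$, with bounded first and second
derivatives.

\subsection{Penalty family}

We describe a penalty by its \emph{score} $\varphi=\mathrm{id}-\prox$. The
score of MCP \cite{Zhang} is
\[
\varphi_{\lambda,\gamma}(t)=\sign(t)\min\Bigl\{|t|,\
\frac{(\gamma\lambda-|t|)_+}{\gamma-1}\Bigr\},\qquad\lambda>0,\ \gamma>1 .
\]

\begin{definition}[Admissible family]
A set $\cF$ of nonzero regular functions on $\R$ is admissible if it contains
the identity and is closed under convolution with centered Gaussian laws.
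\end{definition}

The family $\cF_{\MCP}$ consists of the identity and all Gaussian smoothings
of the $\varphi_{\lambda,\gamma}$. The family $\cF_\ast$ consists of all
nonzero regular functions.

\subsection{The thresholds}

For $Y=X_k+\sqrt sZ$ define
\[
V_k(\varphi,s)=\frac{\E\varphi(Y)^2}{(\E\varphi'(Y))^2},\qquad
V_k(s)=\inf_{\varphi\in\cF}V_k(\varphi,s),\qquad R_k(s)=V_k(s)-s,
\]
where the ratio is $\infty$ if its denominator vanishes. The ratio is Huber's
asymptotic variance \cite{Hub}. For $\cF_\ast$, Cauchy--Schwarz shows that
$1/V_k(s)$ is the Fisher information of $Y$. Gaussian integration by parts
gives
\begin{equation}\label{eq:risk}
V_k(\varphi,s)-s=\E\bigl(Y-\varphi(Y)/\E\varphi'(Y)-X_k\bigr)^2 .
\end{equation}
Applying Jensen's inequality to \eqref{eq:risk}, we get
\begin{equation}\label{eq:jensen}
V_k\bigl(\varphi*N(0,\bar s-s),\,s\bigr)-s\le V_k(\varphi,\bar s)-\bar s
\qquad(0\le s\le\bar s).
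\end{equation}
Hence $R_k$ is nondecreasing. Also $0\le R_k\le\E X_k^2$, by taking
$\varphi=\mathrm{id}$. The \emph{threshold of the family} is
\begin{equation}\label{eq:threshold}
\delta_\cF=\sup_{w>0}\ \sum_{k=1}^K\Bigl(1-\frac{s_k(w)}{w}\Bigr),\qquad
s_k(w)=\inf\{s>0:V_k(s)\ge w\}.
\end{equation}
We write $\delta_\ast\le\delta_{\MCP}$ for the thresholds of $\cF_\ast$ and
$\cF_{\MCP}$. They will be compared with sums of the two curves
\begin{align*}
\psi(\rho)&=\min_{\lambda\ge0}\bigl\{(1-\rho)\E(|Z|-\lambda)_+^2
+\rho(1+\lambda^2)\bigr\},\\
\psi_{\MCP}(\rho)&=\inf_{\lambda,\gamma}\bigl\{(1-\rho)\,
\mathsf r_{\lambda,\gamma}(0)
+\rho\sup_\mu\mathsf r_{\lambda,\gamma}(\mu)\bigr\},
\end{align*}
where $\mathsf r_{\lambda,\gamma}(\mu)=\E(Z-\varphi_{\lambda,\gamma}(\mu+Z))^2$
is the risk of the MCP proximal map.

\section{Algorithm and Convergence}\label{sec:algorithm}

\begin{framed}
\noindent\textbf{Algorithm.} Accuracy parameters: $\sigma>0$, $a>0$, a depth
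$T$, and a finite grid $\cG\subset\cF$ containing the identity.
\begin{enumerate}[leftmargin=2em,itemsep=2pt]
\item (Dither) Draw $e\sim N(0,I_N)$. Put $\bar b=b+\sigma\Pi Be$ and
$\beta^0=0$.
\item (Proximal steps) For $t=0,\dots,T$ compute
\begin{equation}\label{eq:grad}
r^t=\beta^t+\delta^{-1}B^\top(\bar b-\Pi B\beta^t).
\end{equation}
If $t<T$, choose for each block a score $\varphi\in\cG$ minimizing
$\av(\varphi(r_k^t)^2)/(\av\varphi'(r_k^t))^2$, and set
\[
\beta_k^{t+1}=r_k^t-\theta_k^t\,\varphi(r_k^t),\qquad
\theta_k^t=1/\av\varphi'(r_k^t).
\]
\item (Linear program) With $u=\clip(r^T/a)$, return a minimizer of
$\norm\beta_1-\inner u\beta$ subject to $\Pi B\beta=b$.
\end{enumerate}
\end{framed}

\begin{remark}[The role of the penalty]
The update in Step~2 is $(1-\theta)r+\theta\prox(r)$, a relaxed proximal
gradient step. Step~3 is one convex--concave step for MCP with knot $a$: the
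concave part of the penalty is replaced by its tangent at $r^T$. The sparsity
levels and amplitude laws are not inputs. They determine only how fine the
accuracy parameters must be.
\end{remark}

We analyze a class of iterations that contains Step~2 and several auxiliary
constructions.

\begin{definition}[Program]\label{def:program}
A program keeps, for each block $k$, a finite list $\omega_k$ of random
vectors in $\R^n$. We write $\omega_{k,i}$ for the list of their $i$th
coordinates. Initially the lists contain independent $N(0,I_n)$ vectors,
called \emph{seeds}. Each of a fixed number of steps takes a block $l$ and a
regular function $f$, and forms the \emph{message}
$\mathsf m=\Phi_lf(\omega_l)$, with $f$ applied coordinatewise. It then
appends the \emph{fields} $\Phi_k^\top\mathsf m$ to each block $k\ne l$ and
$\Phi_k^\top Q\mathsf m$ to each block $k$.

The \emph{model} of $\omega_{k,i}$ is a centered Gaussian vector $\Omega_k$,
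built step by step. Its seeds are standard and independent of its fields. Two
fields are uncorrelated unless their messages come from the same block $l$ and
both or neither contain $Q$. In that case their covariance is
$\E f(\Omega_l)\tilde f(\Omega_l)$, multiplied by $(1-\delta)/\delta$ if they
contain $Q$.

Every $f$ must be \emph{divergence-free}: $\E\,\partial_xf(\Omega_l)=0$ for
each field $x$. We allow $f$ to depend on $n$ if the derivative bounds are
uniform and $f,\nabla f$ converge pointwise. The model and the divergence
condition then refer to the limit.
\end{definition}

\begin{theorem}[State evolution at every coordinate]\label{thm:se}
In any program, for each $k$ and each sequence of indices $i=i(n)$,
$\omega_{k,i}$ converges to $\Omega_k$ in law and in all moments. For
Lipschitz $F,\tilde F$, the average $\av(F(\omega_k)\tilde F(\omega_k))$
converges in probability to $\E F(\Omega_k)\tilde F(\Omega_k)$.
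\end{theorem}

The proof, in Appendix~\ref{app:se}, uses only $\varepsilon\to0$. Suppose
$f=(f_k(\omega_k))_k$ is divergence-free, with $v_k=\E f_k(\Omega_k)^2$ and
messages $\mathsf m_k$. Then
$(Hf)_k=-\sum_{l\ne k}\Phi_k^\top\mathsf m_l-\sum_l\Phi_k^\top Q\mathsf m_l$
is a linear combination of fields, with model variance
\begin{equation}\label{eq:W}
(Wv)_k:=\delta^{-1}\textstyle\sum_lv_l-v_k .
\end{equation}
The $K\times K$ matrix $W$ has nonnegative entries and no zero row.

Put $\bar\beta=\beta^\ast+\sigma e$. By Lemma~\ref{lem:transport},
$\bar\beta_k=\Theta_k(G_k)$ for seeds $G_k$ and regular functions $\Theta_k$.
This is the only purpose of the dither. A \emph{schedule} is a deterministic
choice of all scores and coefficients $\theta=(\theta^t_k)$ in Step~2.

\begin{proposition}[Convergence of the proximal steps]\label{prop:conv}
Let $\delta>\delta_\cF$ and $\eta>0$. There are $\sigma_0>0$, $T_0$ and a
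finite $\cG_0\subset\cF$ with the following property. For all
$0<\sigma\le\sigma_0$, $T\ge T_0$ and $\cG\supset\cG_0$, there is a finite list
of schedules such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item w.h.p.\ the algorithm uses the scores of a listed schedule, and
coefficients within $o(1)$ of its coefficients $\theta^\ast$;
\item for each listed schedule and each deterministic sequence
$\theta^{(n)}\to\theta^\ast$, the run with coefficients $\theta^{(n)}$ is a
program, and each block of $r^T-\bar\beta$ is a combination of fields with
model variance at most $\eta^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{A comparison sequence.} For $\kappa>0$ let
\[
\bar v_k^0=\E X_k^2+\kappa,\qquad \bar s^t_k=(W\bar v^t)_k+\kappa,\qquad
\bar v_k^{t+1}=R_k(\bar s_k^t)+\kappa .
\]
By monotonicity, $\bar v^t$ decreases as $t$ increases and as $\kappa$
decreases. Let $v$ be the limit as $t\to\infty$ and then $\kappa\to0$. Then
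$v_k\le R_k(s)$ for all $s>(Wv)_k$. Suppose $v\ne0$, and put
$w=\sum_kv_k/\delta$. Then $V_k(s)\ge w$ for $s>w-v_k$, so $s_k(w)\le w-v_k$.
This gives $\delta\le\delta_\cF$, a contradiction. So we can fix $\kappa$ and
$T_0$ with $\bar s_k^{T_0}\le\eta^2$ for all $k$. Put $\sigma_0^2=\kappa/2$.

\emph{The grid.} Let $t\le T_0$ and $s\in[0,\bar s_k^t]$. By
\eqref{eq:jensen}, some $\varphi\in\cF$ satisfies
$V_k(\varphi,s)-s<R_k(\bar s_k^t)+\kappa/2$. By continuity the same score
works in a neighborhood of $s$. By compactness, one finite set $\cG_0$ serves
all such $k,t,s$.

\emph{The schedules.} Put $z^t=r^t-\bar\beta$. Then
\[
z^t=H(\beta^t-\bar\beta),\qquad
\beta_k^{t+1}-\bar\beta_k=z_k^t-\theta_k^t\varphi(\Theta_k(G_k)+z_k^t).
\]
Let $v_k^t$ be the model second moment of $\beta_k^t-\bar\beta_k$, so
$v^0_k=\E X_k^2+\sigma^2$. The model of $r_k^t$ has the law of
$Y=X_k+(s_k^t)^{1/2}Z$, where $s_k^t=(Wv^t)_k+\sigma^2$. List the schedules in
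which every score minimizes $V_k(\cdot,s_k^t)$ over $\cG$ and
$\theta_k^t=1/\E\varphi'(Y)$. For these the update is divergence-free, and
integration by parts gives $v_k^{t+1}=V_k(\varphi,s_k^t)-s_k^t+\sigma^2$. By
induction $v^t\le\bar v^{\min(t,T_0)}$, which proves (ii).

For (i), induct on $t$. If the choices before time $t$ are as claimed, then by
Lipschitz continuity $r^t$ is within $o_P(\sqrt n)$ of the corresponding
scheduled iterate. By Theorem~\ref{thm:se}, the finitely many averages in
Step~2 converge to their model values. So w.h.p.\ the next score is a model
minimizer, and its coefficient converges.
\end{proof}

\section{Statistical Recovery Theory}\label{sec:theory}

\subsection{Geometry}

Exact recovery is governed by the seminorm
\[
\norm r_\ast=\sup\{\inner rh:\ h\in\cN,\ \norm h_1\le1\}.
\]
Clearly $\norm r_\ast\le\norm r_\infty$, and $\norm{Hr-r}_\ast=0$ by
\eqref{eq:H}. In general a small mean square says nothing about
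$\norm r_\ast$, as the sign pattern of a sparse null vector shows. For vectors
produced by a program it is enough. The proof uses iterated truncation, as in
the construction of Kashin representations in \cite{LV}. The uniform
uncertainty principle assumed there is unavailable here.

\begin{lemma}[From mean square to the null space]\label{lem:null}
There is a constant $C_0=C_0(K,\delta)$ such that the following holds. Let
$r=(f_k(\omega_k))_k$, where $\omega$ comes from a program and the $f_k$ are
regular, not necessarily divergence-free. If $\eta>0$ and
$\E f_k(\Omega_k)^2\le\eta^2$ for all $k$, then $\norm r_\ast\le C_0\eta$ with
overwhelming probability.
\end{lemma}

\begin{proof}
\emph{Making the vector Gaussian.} Write $f_k=f_k^\circ+\ell_k$, where
$\ell_k=\sum_x\E[\partial_xf_k]\,x$ and the sum runs over fields. Then
$f_k^\circ$ is divergence-free. In the model it is orthogonal to $\ell_k$, by
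integration by parts. The vector $z=Hf^\circ+\ell$ satisfies
$\norm z_\ast=\norm r_\ast$. Its blocks are combinations of fields of a longer
program. By \eqref{eq:W}, their model standard deviations are at most
$L'\eta$, where $L'=1+\sqrt L$.

\emph{Truncating.} Fix a regular function $\mathsf S$ that vanishes on
$[-\frac12,\frac12]$, with $0\le\mathsf S'\le1$ and $|x-\mathsf S(x)|\le1$.
Fix $x_0$ with $2L'e^{-x_0^2/32}\le\frac14$, and put
$\theta_t=2^{-t}x_0L'\eta$. Let $z^0=z$. Obtain $z^{t+1}$ by applying the
preceding construction to $\theta_t\mathsf S(z^t/\theta_t)$. Then
\[
\norm{z^t}_\ast\le\theta_t+\norm{z^{t+1}}_\ast .
\]
We have $(\E Z^21\{|Z|>x/2\})^{1/2}\le2e^{-x^2/32}$. By induction, the model
standard deviations of $z^t$ are therefore at most $4^{-t}L'\eta$.
Theorem~\ref{thm:se} gives
\[
\max_j\Prob\{|z_j^t|>\theta_t/2\}\le2\exp(-4^tx_0^2/8)+o(1).
\]

\emph{Finishing.} In these rounds the linear part is $\E[\mathsf S']z^t$ in
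each block, and $|\mathsf S'-\E\mathsf S'|\le1$. So, as a function of the
seeds, $z^t$ is $\Lambda(L+1)^t$-Lipschitz, with $\Lambda$ independent of $n$
and $t$. The Lipschitz constant of $z^t/\theta_t$ grows at most exponentially
in $t$, while the tail bound decays doubly exponentially. Hence
Lemma~\ref{lem:repair} applies to $z^t/\theta_t$ for a large fixed $t$. We get
$\norm r_\ast\le\sum_{s<t}\theta_s+2\theta_t=2x_0L'\eta$.
\end{proof}

\begin{lemma}[Null vectors leave the support]\label{lem:up}
If $\sum_k\rho_k<\delta$, there is $c_0>0$, depending only on $\delta$ and the
$\rho_k$, such that w.h.p.\ $\norm{h_{S^c}}_1\ge c_0\norm h_1$ for all
$h\in\cN$.
\end{lemma}

\begin{proof}
\emph{A larger random set.} Choose $p<1$ so that $\rho_k'=\rho_k/p$ satisfies
$\sum_k\rho_k'<\delta$. Take new seeds $G_k$ and levels $t_k$ with
$\Prob\{|Z|\ge t_k\}=\rho_k'$. Let $S'=\{(k,i):|G_{k,i}|\ge t_k\}$. Let
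$\chi_k$ be regular, bounded by $1$, and equal to $\sign$ outside
$(-t_k,t_k)$.

Approximate $z1\{|x|<t_k\}/(1-\rho_k')$ in Gaussian $L^2$ by an odd smooth
function $\zeta_k(z,x)$ with compact support in $\{|x|<t_k\}$. Rescale it so
that $\E\partial_z\zeta_k=1$. Then $d_k=1-1/\E\zeta_k^2$ is as close to
$\rho'_k$ as we wish, so we may assume $d_k>0$ and $\sum_kd_k<\delta$. Define
\[
z^0=H\chi(G),\qquad z^{t+1}=H(z^t-q^t),\qquad
q_k^t=\tau_k^t\,\zeta_k(z_k^t/\tau_k^t,G_k),
\]
where $\tau_k^t>0$ is the model standard deviation of $z^t_k$. The function
$z_k^t-q_k^t$ is divergence-free, with second moment
$(\tau_k^t)^2d_k/(1-d_k)$. Since $W\ge0$ and $(Wd)_k<1-d_k$, the $\tau_k^t$
decay geometrically.

For $h\in\cN$ and every $T$,
\[
\inner{\chi(G)}h=\sum_{t<T}\inner{q^t}h+\inner{z^T}h .
\]
The $q^t$ vanish on $S'$, and $\sum_t\norm{q^t}_\infty$ is bounded by a
constant. Apply Lemma~\ref{lem:null} to $z^T$, with $T$ arbitrarily large. For
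some constant $C\ge1$ we obtain
\begin{equation}\label{eq:up}
\E\sup_{h\in\cN,\ \norm h_1\le1}\Bigl[\sum_{i\in S'}\sign(G_i)h_i
-C\norm{h_{(S')^c}}_1\Bigr]\to0,
\end{equation}
because the supremum always lies in $[0,1]$.

\emph{Thinning.} Given $S'$, the signs are independent and uniform. The
Rademacher contraction inequality with an additive offset \cite{LT,MZ} states
that replacing each $h_i$ in the sum by a $1$-Lipschitz function of $h_i$
cannot increase the expected supremum. Replace $h_i$ by $|h_i|$.

Generate $S$ by keeping each element of $S'$ independently with probability
$p$. The variable $1\{i\in S\}-p$ is centered and lies in $[-1,1]$, so it is a
conditional expectation of a uniform sign. By Jensen's inequality it may
replace $\sign(G_i)$. The bracket in \eqref{eq:up} is then at least
$(1-p)\norm h_1-(C+1)\norm{h_{S^c}}_1$. Markov's inequality gives the claim
with $c_0=(1-p)/(2C+2)$.
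\end{proof}

\subsection{Exact recovery}\label{ssec:main}

\begin{theorem}[Exact non-convex demixing]\label{thm:main}
Let $\cF$ be admissible, and suppose that
\[
\delta>\max\Bigl\{\delta_\cF,\ \sum_k\rho_k\Bigr\}.
\]
For each sufficiently small $a>0$ there are $\sigma_0>0$, $T_0$ and a finite
$\cG_0\subset\cF$, all independent of $n$ and of the matrices, with the
following property. For any fixed $0<\sigma\le\sigma_0$, $T\ge T_0$ and
$\cG\supset\cG_0$, w.h.p.\ the linear program in Step~3 has the unique
solution $\beta^\ast$.
\end{theorem}

\begin{proof}
Let $\xi=\sign(\beta^\ast)$.

(1) Moving from $\beta^\ast$ to $\beta^\ast+h$, with $h\in\cN$, increases the
objective by at least
\[
\norm{h_{S^c}}_1+\inner{\xi-u}h\ge(c_0-\norm{\xi-u}_\ast)\norm h_1
\]
on the event of Lemma~\ref{lem:up}. So it suffices to prove
$\norm{\xi-u}_\ast<c_0$. Fix $\eta\in(0,1)$ with $(3C_0+5)\eta<c_0$. Write
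$\xi-u=\zeta+\zeta'$, where
\[
\zeta=\xi-\clip(\bar\beta/a),\qquad \zeta'=\clip(\bar\beta/a)-\clip(r^T/a).
\]

(2) The entries of $\zeta$ are independent, symmetric and bounded by $2$. In
block $k$,
\[
\Prob\{|\zeta_i|>\eta\}\le\Prob\{0<|X_k|<a\}+\Prob\{\sigma|Z|>\eta a\}
\le\eta^2/2
\]
when $a$, and then $\sigma$, are small. Take a regular $\chi$ with
$|\chi|\le1$, $\E\chi(Z)^2\le\eta^2$ and $\Prob\{|\chi(Z)|=1\}\ge\eta^2/2$.
Put $\tilde\zeta_i=\zeta_i1\{|\zeta_i|>\eta\}$. Both $\tilde\zeta_i$ and
$2\chi(G_i)$ are symmetric, and the first has the stochastically smaller
modulus. By independence, $\tilde\zeta$ is dominated by $2\chi(G)$ in convex
order. Lemma~\ref{lem:null} therefore gives
\[
\E(\norm{\tilde\zeta}_\ast-2C_0\eta)_+
\le2\,\E(\norm{\chi(G)}_\ast-C_0\eta)_+\to0 .
\]
Hence $\norm\zeta_\ast\le(2C_0+2)\eta$ w.h.p.

(3) Apply Proposition~\ref{prop:conv} with accuracy $\eta a$. Fix a listed
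schedule and deterministic coefficients $\theta^{(n)}\to\theta^\ast$. Replace
$\clip$ by a regular $1$-Lipschitz function within uniform distance $\eta$ of
it. The resulting version of $\zeta'$ has model second moment at most
$\eta^2$. By Lemma~\ref{lem:null}, $\norm{\zeta'}_\ast\le(C_0+2)\eta$ with
overwhelming probability.

(4) The actual coefficients depend on the data. W.h.p.\ they lie in a ball of
deterministic radius $o(1)$ about some $\theta^\ast\in\R^{KT}$. Take a
$(1/n)$-net of this ball, with $O(n^{KT})$ points. Step (3) applies to the
sequence of net points with the largest failure probability. So, by a union
bound, its conclusion holds w.h.p.\ at all net points of all listed schedules.
Changing the coefficients by $1/n$ changes $r^T$ by
$O(\norm G_2/n)=O_P(n^{-1/2})$ in $\ell_2$, hence also in $\ell_\infty$. Thus
$\norm{\zeta'}_\ast\le(C_0+3)\eta$ w.h.p.\ for the actual run. Together with
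(2), this gives $\norm{\xi-u}_\ast\le(3C_0+5)\eta<c_0$.
\end{proof}

\begin{remark}[Two hypotheses that are needed]\label{rem:needed}
Suppose the nonzero amplitudes have a density. If $S$ supports a nonzero null
vector, then the law of $\beta^\ast$ given $S$ and $b$ has no atoms, and every
method fails. This happens w.h.p.\ when $\delta<\sum_k\rho_k$.

It can also happen at coherence $O(1/\log n)$. Take $K=2$, $\delta=1$ and
$\Phi_1=I$. Let $\Phi_2$ be block diagonal, with Walsh--Hadamard blocks of
size $d=4^j$, so that $\varepsilon=d^{-1/2}$. Each block has a null vector with
$\sqrt d$ nonzeros in each component, given by a subspace of dimension $j$ in
$\mathbb F_2^{2j}$ and its annihilator. Choose $\sqrt d\asymp\log n$ with
$(\rho_1\rho_2)^{\sqrt d}\ge n^{-1/2}$. Then w.h.p.\ one of these $n/d$
disjointly supported vectors is supported in $S$.
\end{remark}

\subsection{Separation from convex demixing}\label{ssec:sep}

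\begin{theorem}[MCP has an earlier phase transition]\label{thm:sep}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item For all amplitude laws,
\[
\max\Bigl\{\delta_{\MCP},\sum_k\rho_k\Bigr\}\le\sum_k\psi_{\MCP}(\rho_k)
<\sum_k\psi(\rho_k).
\]
\item If the nonzero $|X_k|$ are log-uniform on $[1/D,1]$, then
$\limsup_{D\to\infty}\delta_{\MCP}\le\sum_k\rho_k$.
\item If $\delta<\sum_k\psi(\rho_k)$, then w.h.p.\ some $\beta$ with
$\Pi B\beta=b$ has $\norm{\beta_k}_1<\norm{\beta_k^\ast}_1$ for every $k$. In
particular, minimizing $\sum_k\lambda_k\norm{\beta_k}_1$ fails for all
positive weights.
\end{enumerate}
\end{theorem}

So for $\sum_k\psi_{\MCP}(\rho_k)<\delta<\sum_k\psi(\rho_k)$, MCP is exact and
$\ell_1$ fails on the same instances. The numerical values in \cite{DJM} show
that this worst-case margin is modest. By (b), the gain for other amplitude
laws can be an arbitrarily large factor, since $\psi(\rho)/\rho\to\infty$ as
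$\rho\to0$. Part (c) is the expected counterpart of \cite{ALMT,MT} for our
matrices, and is included to complete the comparison. Message passing was used
to locate $\ell_1$ thresholds for i.i.d.\ matrices in \cite{BLM}.

\begin{proof}
With $Y=X_k+\sqrt sZ$, every Lipschitz score satisfies
\[
\E(Y-\varphi(Y)-X_k)^2=s-2s\E\varphi'(Y)+\E\varphi(Y)^2
\ge s-s^2/V_k(\varphi,s).
\]
Suppose that for some $\lambda,\gamma$ and $d<1$ we have
$\E\,\mathsf r_{\lambda,\gamma}(X_k/\sqrt s)\le d$ for all $s>0$. Apply the
inequality to $\varphi_{\lambda\sqrt s,\gamma}$, and let the smoothing tend to
zero. This gives $V_k(s)\le s/(1-d)$, and hence $1-s_k(w)/w\le d$ for all $w$.

(a) Any $d\in(\psi_{\MCP}(\rho_k),1)$ has this property. The remaining
inequalities are in Lemma~\ref{lem:mcp}.

(b) Given a small $\eta>0$, take $\gamma=2$ and $\lambda$ so large that
$\mathsf r_{\lambda,2}(0)<\eta$. The risk is bounded and continuous, and it
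tends to $1$ at infinity. So it is at most $1+\eta$ unless $|\mu|$ lies in some
interval $[c,C]\subset(0,\infty)$. For every $s$, the probability that
$|X_k|/\sqrt s$ lies in this interval is at most $\log(C/c)/\log D$. Thus
$d=\rho_k+2\eta$ works for large $D$.

(c) Choose $0<c_k<\psi(\rho_k)$ with $\sum_kc_k=\delta$. We drop the block
index where possible. Realize the signs of $\beta^\ast$ as
$\xi=\sign(G)1\{|G|\ge t\}$, where $\Prob\{|Z|\ge t\}=\rho$. For a function
$\zeta$ of two independent standard normal variables $(Z,G)$, define the
sublinear functional
\[
\mathcal D(\zeta)=\E[\xi\zeta+(1-|\xi|)|\zeta|].
\]
Let $\lambda$ attain $\psi(\rho)$, so that
$\rho\lambda=(1-\rho)\E(|Z|-\lambda)_+$. Let $\zeta_0=Z-\lambda\xi$ if
$\xi\ne0$, and $\zeta_0=\soft_\lambda(Z)$ otherwise. Then
\[
\mathcal D(\zeta_0)=0,\qquad \E\zeta_0^2=\E Z\zeta_0=\psi(\rho).
\]
Subtract a small multiple of $\xi$ and approximate in $L^2$. This gives a
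regular function with $\mathcal D<0$ whose correlation with $Z$ exceeds
$\sqrt c$. A regular function of $G$ close to $-\xi$ has $\mathcal D<0$ and
correlation zero. So some positive combination $\zeta$ of the two has
$\mathcal D(\zeta)<0$, $\E\zeta^2=1$ and $\E Z\zeta=\sqrt c$. Define blockwise
\[
f^0=\sqrt c\,G,\quad z^t=Hf^t,\quad
q^t=\sqrt{c(1-c)}\;\zeta\Bigl(\frac{z^t}{\sqrt{1-c}},G\Bigr),\quad
f^{t+1}=\frac{q^t-cz^t}{1-c}.
\]
By \eqref{eq:W} and induction, $f^t$ is divergence-free with second moment
$c$, and $z^t$ has variance $1-c$.

The vector with blocks
$(1-c_k)f_k^t+c_kz_k^t=f_k^t-(c_k/\delta)\Phi_k^\top\Pi Bf^t$ lies in $\cN$.
Summing over $t<T$ gives
\[
h=\sum_{t<T}q^t+(1-c)(f^0-f^T)\in\cN .
\]
Apply Theorem~\ref{thm:se}, after approximating $\xi$ in $L^2$ by Lipschitz
functions of $G$. The directional derivative of $\norm\cdot_1/n$ at
$\beta_k^\ast$ along $h_k$ is at most
$T\sqrt{c_k(1-c_k)}\,\mathcal D(\zeta_k)+2+o_P(1)$. For large $T$ this is
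negative in every block.
\end{proof}

\subsection{Optimality among unfolded networks}\label{ssec:opt}

An \emph{unfolded network} has a fixed depth $T$ and a dither $\sigma\ge0$. It
starts at $\beta^0=0$, and alternates \eqref{eq:grad} with
\[
\beta_k^{t+1}=F_{k,t}(r_k^0,\dots,r_k^t),
\]
where the $F_{k,t}$ are fixed odd Lipschitz functions applied coordinatewise.
They may be designed with full knowledge of the laws. The class includes
proximal gradient and proximal alternating steps for
$\norm{b-\Pi B\beta}_2^2$, with fixed step sizes, momentum, and any symmetric
separable penalties with Lipschitz proximal maps.

\begin{theorem}[Sharp threshold for unfolded networks]\label{thm:opt}
If $\delta>\delta_\ast$, then for every $\eta>0$ some network with
$\sigma\le\eta$ has $\norm{\beta^T-\beta^\ast}_2\le\eta\sqrt n$ w.h.p. If
$\delta<\delta_\ast$, there is $c>0$ such that every network with
$\sigma\le c$, of any depth, has $\norm{\beta^T-\beta^\ast}_2\ge c\sqrt n$
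w.h.p.
\end{theorem}

\begin{proof}
The first claim follows from Proposition~\ref{prop:conv}(ii) and
Theorem~\ref{thm:se}. For the second we adapt the orthogonalization method of
\cite{MW}; see also \cite{DLM}. Take $\cF=\cF_\ast$.

\emph{A barrier.} Choose $w$ with $\sum_k(w-s_k(w))>\delta w$. Put
$v_k=\vartheta(w-s_k(w))$, where $\vartheta<1$ is chosen so that
$\sum_kv_k=\delta w$. Then $s_k^\ast:=(Wv)_k=w-v_k$ is positive. Moreover
$R_k(s_k^\ast)\ge v_k$, because either $v_k=0$ or $s_k^\ast>s_k(w)$. Let
\[
c_1=\E\Var\bigl(X_1\mid X_1+\sqrt{s_1^\ast}\,Z\bigr)>0 .
\]
We show that $\norm{\beta^T-\bar\beta}_2^2\ge(c_1-o_P(1))n$ whenever
$\sigma>0$ and the $F_{k,t}$ are regular. This suffices, with
$c=\sqrt{c_1}/(4\sqrt K)$. Indeed, mollifying a given network and adding a
small dither changes its output by an arbitrarily small multiple of $\sqrt n$.

\emph{Reduction to a program.} Start with the messages $\Phi_l\bar\beta_l$.
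The \emph{observables} of block $k$ are
$r_k^0=\bar\beta_k-(H\bar\beta)_k$ and the fields of all later messages. Each
later message will be $\Phi_lf$, where $f$ is a regular function of the
observables of block $l$ whose partial derivatives all have model mean zero.

Let $\mathcal E$ be the span of $\bar b$ and of the vectors
$\mathsf m,Q\mathsf m$ for the later messages $\mathsf m$. It is invariant
under $\Pi$. It contains $\Phi_lo$ for every observable $o$ of block $l$. For
$x\in\mathcal E$, the vector $\Phi_k^\top x$ is a regular function of the
observables of block $k$.

Any regular function of the observables of block $l$ is a linear function plus
a function $f$ as above. So, after one more message, its image under $\Phi_l$
lies in $\mathcal E$. By \eqref{eq:grad} and induction, all $r_k^t$ and
$\beta_k^t$ are regular functions of observables.

\emph{Information in the model.} At any stage, the observables of block $k$
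are $\bar X_k+E$ and a vector $O$ of fields. Here $\bar X_k$ is the dithered
signal, and $(E,O)$ is Gaussian and independent of $\bar X_k$. Subtracting
$\E[E\mid O]$, they are equivalent to $Y_k=\bar X_k+\tau_kZ$ together with $O$,
which is independent of $(\bar X_k,Z)$. Let $u_l$ be the squared $L^2$
distance from $\bar X_l$ to the span of the functions $f$ used in the later
messages of block $l$. The covariance rule in Definition~\ref{def:program}
gives $\tau_k^2=(Wu)_k$.

We claim that $u\ge v$ at every stage. Initially
$u_l\ge\E X_l^2\ge R_l(s_l^\ast)\ge v_l$. Suppose $u\ge v$, so that
$\tau_l^2\ge s_l^\ast$, and add a message in block $l$. Take $f$ in the
enlarged span and average it over $O$. This gives a regular function
$\bar f(Y_l)$ with $\E\bar f'=0$. For $\varphi=\mathrm{id}-\bar f$, Jensen's
inequality and integration by parts give
\[
\E(f-\bar X_l)^2\ge\E(\bar f(Y_l)-\bar X_l)^2
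=V_l(\varphi,\tau_l^2+\sigma^2)-\tau_l^2\ge R_l(s_l^\ast)\ge v_l .
\]
This proves the claim, and hence $\tau_1^2\ge s_1^\ast$ throughout. So every
function of the observables of block $1$ estimates $\bar X_1$ with mean square
error at least $c_1$, even if the dither is revealed. Theorem~\ref{thm:se}
transfers this bound to $\beta^T_1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Non-convex regularization moves the phase transition of exact demixing, in
polynomial time, for all sufficiently incoherent bases and all bounded
symmetric amplitude laws. Formula \eqref{eq:threshold} describes what a family
of penalties achieves, and for the unrestricted family it is the exact limit of
unfolded networks. The results are asymptotic and noiseless, and the link is
handled by inversion. Theorem~\ref{thm:opt} does not cover networks whose depth
grows with $n$, nor general polynomial-time algorithms. It remains open to
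treat noisy, unknown or non-invertible links at this precision, and to locate
the transition of the backtracking method of \cite{Tak} when it is run to
convergence.

\appendix

\section{Proximal operators and dither}\label{app:prox}

\begin{lemma}\label{lem:mcp}
For $0<\rho<1$ we have $\rho\le\psi_{\MCP}(\rho)<\psi(\rho)<1$.
\end{lemma}

\begin{proof}
The first inequality holds because $\mathsf r_{\lambda,\gamma}(\mu)\to1$ as
$\mu\to\infty$. The function minimized in $\psi$ equals $1$ at $\lambda=0$ and
has negative slope there. So $\psi(\rho)<1$, and the minimizer $\lambda$ is
positive.

Keep this $\lambda$, and let $\kappa=1/(\gamma-1)\le1$. Since
$|t-\varphi(t)|\le(1+\kappa)(|t|-\lambda)_+$, we have
$\mathsf r(0)\le\E(|Z|-\lambda)_+^2+3\kappa$. Next,
\[
\mathsf r(\mu)=1+\E[\varphi^2-2\varphi'](\mu+Z),
\]
where $\varphi^2\le\lambda^2$, $\varphi'\ge-\kappa$, and $\varphi'=1$ on
$(-\lambda,\lambda)$. Fix $\mu_0$ with $\rho\lambda(\mu_0-\lambda)=12$. For
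small $\kappa$ and $|t|\ge\mu_0$ we have
$\varphi(t)^2\le\lambda^2-12\kappa/\rho$. Treating $|\mu|\ge\mu_0$ and
$|\mu|\le\mu_0$ separately,
\[
\sup_\mu\mathsf r(\mu)\le1+\lambda^2+2\kappa
-\min\bigl\{6\kappa/\rho,\ 2\Prob\{|\mu_0+Z|<\lambda\}\bigr\}.
\]
For small $\kappa$ this gives $\psi_{\MCP}(\rho)\le\psi(\rho)-\kappa$.
\end{proof}

\begin{lemma}\label{lem:transport}
If $X$ is bounded and symmetric and $\sigma>0$, then $X+\sigma Z$ has the law
of $\Theta(Z)$ for a strictly increasing regular function $\Theta$.
\end{lemma}

\begin{proof}
Let $\Theta$ be the quantile map. It is smooth and odd, and
$\Theta(t)=\sigma t+O(1)$. Let $p$ be the density of $X+\sigma Z$. Then
$-p'/p(x)=x/\sigma^2+O(1)$. The hazard rate of $p$ is a weighted average of
hazard rates of Gaussians with variance $\sigma^2$ and bounded means. For
$x\ge0$ it is therefore $x/\sigma^2+O(1)$, and it is bounded away from zero.

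Now $\Theta'(t)$ is the standard normal hazard rate at $t$ divided by the
hazard rate of $p$ at $\Theta(t)$. So $\Theta'(t)=\sigma+O(1/(1+t))$ for
$t\ge0$. Finally, $\Theta''=\Theta'\cdot(-t-(p'/p)(\Theta)\,\Theta')=O(1)$.
\end{proof}

\section{Proof of the state evolution}\label{app:se}

We prove an entrywise form of asymptotic freeness (compare \cite{AF}) for
diagonal matrices that depend on the iteration. We then apply Stein's method
with Gaussian interpolation, as in \cite{Cha}. Constants $C$ do not depend on
$n$ or on coordinates, and all limits are uniform over coordinates.

Let $G$ collect the seeds. All variables of a program are odd $C$-Lipschitz
functions of $G$ into $\ell_2$. Their coordinates are thus centered and
uniformly sub-Gaussian. For Lipschitz $F$, the function
$\norm{F(\omega_k)}_2/\sqrt n$ is $C/\sqrt n$-Lipschitz. So the second claim of
Theorem~\ref{thm:se} follows from the first, by concentration and
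polarization.

Seeds have \emph{depth} $0$. The depth of a field is one more than the largest
depth among the arguments of its $f$. We use the Gaussian Poincar\'e
inequality and the identity
\begin{equation}\label{eq:cov}
\Cov(F,\tilde F)=\int_0^1\E\inner{\nabla F(G')}{\nabla\tilde F(G)}\,d\varrho,
\qquad G'=\varrho G+\sqrt{1-\varrho^2}\,\tilde G,
\end{equation}
where $\tilde G$ is an independent copy of $G$. For fixed $\varrho$, running a
program on both $G$ and $G'$ gives a \emph{doubled} program of the same depth.

\begin{lemma}[Random weights]\label{lem:weights}
Suppose $\sum_\alpha(x_\alpha^2+\norm{\nabla x_\alpha}_2^2)\le C$,
$0\le Y_\alpha\le C$, and $\max_\alpha\E Y_\alpha\to0$. Then
$\E\sum_\alpha x_\alpha^2Y_\alpha\to0$.
\end{lemma}

\begin{proof}
The entropy inequality and the Gaussian logarithmic Sobolev inequality give
$\theta\,\E x^2Y\le2\E\norm{\nabla x}_2^2+\E x^2\log\E e^{\theta Y}$. Sum over
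$\alpha$, let $n\to\infty$, and then let $\theta\to\infty$.
\end{proof}

\paragraph{Words.}
A \emph{letter of type} $k\ge1$ is a matrix
$\la=\Phi_k\,\mathrm{diag}(\phi(\omega_{k,i}))\,\Phi_k^\top$, with $\phi$ even,
$C^1$, bounded and Lipschitz. We allow $\phi$ to depend on $n$, with uniform
bounds and a pointwise limit. Its mean is $\mean(\la)=\E\phi(\Omega_k)$,
computed from the limit. A letter of type $0$ is $cI+c'Q$, with mean $c$. The
letters of each type form an algebra, since
$Q^2=\frac{1-\delta}\delta I+\frac{1-2\delta}\delta Q$. A letter is
\emph{centered} if its mean is zero.

A \emph{word} is a matrix $U=\Phi_k^\top\la_1\cdots\la_p\Phi_l$ with $p\ge0$.
Its depth is the largest depth of a variable that it uses, or $-1$ if there is
none. It is \emph{reduced} if its letters are centered and no two consecutive
terms of the sequence $k,\mathrm{type}(\la_1),\dots,\mathrm{type}(\la_p),l$
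agree. It is \emph{flat} if $\max_{i,j}\E U_{ij}^2\to0$. We prove the following
two statements, for all programs, by induction on $t$:
\begin{description}[itemsep=0pt]
\item[$(\mathrm G_t)$] the variables of depth at most $t$ converge jointly as
in Theorem~\ref{thm:se};
\item[$(\mathrm F_t)$] all reduced words of depth at most $t$ are flat.
\end{description}
Here $(\mathrm G_0)$ is trivial, and $(\mathrm F_{-1})$ follows from
Assumption~\ref{as:incoh}.

Splitting a word at a random letter $\la_s$ gives $U=U_s^-D_sU_s^+$, with $D_s$
diagonal. The factors $U_s^\pm$ are shorter words, and they are reduced if $U$
is. Write $\circ$ for the entrywise product. For fixed vectors $x,y$, the
product rule gives
\begin{equation}\label{eq:product}
\norm{\nabla(x^\top Uy)}_2\le C\sum_s
\norm{((U_s^-)^\top x)\circ(U_s^+y)}_2 .
\end{equation}
Words have bounded operator norm. By \eqref{eq:product}, each row and column of
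a word therefore satisfies the hypothesis on $(x_\alpha)$ in
Lemma~\ref{lem:weights}. So does the array $(U_{ij}\Xi_{je})_{i,j}$, for words
$U,\Xi$ and a fixed index $e$. Taking $x_j=U_{ij}$ and $Y_j=U_{ij}^2$ shows that
\begin{equation}\label{eq:rowmax}
U\text{ flat}\quad\Longrightarrow\quad\E\max_jU_{ij}^2\to0 .
\end{equation}
Center the letters of a word and merge neighbors of equal type, repeatedly.
This writes the word as a sum of bounded diagonal matrices (only if $k=l$) and
of reduced words multiplied on both sides by bounded diagonal matrices. So
$(\mathrm F_t)$ gives the conclusion of \eqref{eq:rowmax} for \emph{every} word
of depth at most $t$, provided that $j=i$ is omitted when $k=l$.

\paragraph{Jacobians.}
A \emph{path} is a product $\la_1\cdots\la_p\lb$, $p\ge0$, of letters with no
two neighbors of equal type, in which the $\la_s$ are centered. Its
\emph{head} is the type of its first letter. Differentiate with respect to a
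rotated seed $\Phi_jG_j$ of block $j$, which is again standard Gaussian. By the
chain rule and induction over the steps:
\begin{itemize}[itemsep=0pt]
\item the Jacobian of a message from block $l$ is a sum of paths with head
$l$;
\item the Jacobian of a field in block $k$ is $\Phi_k^\top$ times a sum of
paths with heads different from $k$.
\end{itemize}
All these paths end in type $j$. Indeed, a derivative of $f$ in a field
prepends a letter, which is centered because $f$ is divergence-free. A
derivative in the seed supplies the last letter $\lb$. The Jacobian of a
variable of depth $t$ uses only letters of depth at most $t-1$.

\begin{lemma}[Cancellation]\label{lem:cancel}
Assume $(\mathrm F_{t-1})$. Let $U$ be a word with end blocks $k,l$ such that
$U$ and all $U_s^-$ are flat. Let $\Gamma$ be a word of depth at most $t-1$
with the same end blocks, and let $\Xi$ be any word. Let $o_j=o(\omega_{l,j})$,
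where $o$ is odd, bounded and Lipschitz. Then
\[
F_i(\Gamma,\Xi,e)=\sum_jU_{ij}\Gamma_{ij}\,o_j\,\Xi_{je}
\qquad\text{satisfies}\qquad\max_e\E\sum_iF_i^2\to0 .
\]
\end{lemma}

\begin{proof}
Since $\norm{U\circ\Gamma}\le\norm U\norm\Gamma$, we always have
$\sum_iF_i^2\le C$. Words are even functions of the seeds, so $F_i$ is odd.
Hence $\E F_i^2\le\E\norm{\nabla F_i}_2^2$. We bound each part of the gradient
by \eqref{eq:product}, and induct on the total length of $\Gamma$ and $\Xi$.

\emph{Derivatives of $o$ and $U$.} The squared contribution is at most
$C\max_j\tilde U_{ij}^2\sum_j\Gamma_{ij}^2\Xi_{je}^2$, where $\tilde U$ is $U$
or some $U_s^-$. The sum over $i$ has vanishing mean, by \eqref{eq:rowmax} and
Lemma~\ref{lem:weights}.

\emph{Derivatives of $\Xi$.} After summing over $i$, the squared contribution
is at most
\[
C\sum_u(\Xi_s^+)_{ue}^2\sum_iF_i(\Gamma,\Xi_s^-,u)^2 .
\]
Its mean vanishes by the induction hypothesis and Lemma~\ref{lem:weights}.

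\emph{Derivatives of $\Gamma$.} With $y_j=U_{ij}o_j\Xi_{je}$, the squared
contribution is at most $C\sum_u(\Gamma_s^-)_{iu}^2(\Gamma_s^+y)_u^2$. If the
split letter has type $k$, the term $u=i$ is at most
$CF_i(\Gamma_s^+,\Xi,e)^2$, and the induction hypothesis applies. The other
terms total at most
$C\max_u(\Gamma_s^-)_{iu}^2\sum_jU_{ij}^2\Xi_{je}^2$, with the maximum taken
over the remaining $u$. This maximum has vanishing mean by
$(\mathrm F_{t-1})$. Lemma~\ref{lem:weights} again controls the sum over $i$.
\end{proof}

\paragraph{$(\mathrm G_t)$ and $(\mathrm F_{t-1})$ imply $(\mathrm F_t)$.}
Induct on the length of a reduced word $U$. If it has no random letter, it is
flat by assumption. Otherwise, mollify and recenter the functions $\phi$ in its
letters. This changes $U$ arbitrarily little in operator norm, so we may assume
that they have bounded second derivatives. By \eqref{eq:product},
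\eqref{eq:rowmax} and the flatness of shorter reduced words,
$\Var U_{de}\to0$.

To bound the mean, split at the first random letter. This gives
\[
U_{de}=\sum_ic_i\,\phi(\omega_i)\,\tilde U_{ie},
\]
where $c$ is deterministic, $\norm c_2\le C$, $\tilde U$ is reduced, and block
indices are suppressed. By $(\mathrm G_t)$, $\E\phi(\omega_i)\to0$ uniformly in
$i$. By Cauchy--Schwarz, it remains to show that
$\sum_i\Cov(\phi(\omega_i),\tilde U_{ie})^2\to0$.

Apply \eqref{eq:cov} and the chain rule. The integrand is a finite sum of terms
$\E[\partial\phi(\omega_i(G'))F_i]$, where
\[
F_i=\sum_j(\tilde U_s^-)_{ij}\,\Gamma_{ij}\,\partial\phi_s(\omega_j)\,
(\tilde U_s^+)_{je},\qquad
\Gamma_{ij}=\inner{\nabla x_i(G')}{\nabla\tilde x_j(G)},
\]
and $x,\tilde x$ are variables of depth at most $t$. By the description of the
Jacobians, $\Gamma$ is a sum of words of depth at most $t-1$ in the doubled
program. The function $\partial\phi_s$ is odd, bounded and Lipschitz. The word
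$\tilde U_s^-$ and its left factors are reduced and shorter than $U$, hence
flat. Lemma~\ref{lem:cancel} and dominated convergence in $\varrho$ complete
this step.

\paragraph{$(\mathrm G_t)$ and $(\mathrm F_t)$ imply $(\mathrm G_{t+1})$.}
In the doubled program, take paths $w=\la_1\cdots\la_p\lb$ and
$w'=\la_1'\cdots\la_{p'}'\lb'$ of depth at most $t$ that end in the same type.
Put $[w,w']=\mean(\lb\lb')\prod_s\mean(\la_s\la_s')$ if their sequences of
types agree, and $[w,w']=0$ otherwise. Let
$\Delta=(\Phi_k^\top ww'^\top\Phi_k)_{ii}$. We claim:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item if neither head is $k$, then $\Delta\to[w,w']$ in $L^2$;
\item if $w'$ is a single letter of type $k$ and $p\ge1$, then $\Delta\to0$ in
$L^2$;
\item if both heads are $k$, then $\E\Delta\to[w,w']$.
\end{enumerate}
For (i), write $\lb\lb'$ as $\mean(\lb\lb')I$ plus a centered letter. The
centered letter produces a reduced word, which is flat. What remains is a
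multiple of $\Phi_k^\top\la_1\cdots\la_p\la_{p'}'\cdots\la_1'\Phi_k$. If
$p=p'=0$, this is the identity. If $p,p'\ge1$ and $\la_p,\la_{p'}'$ have the
same type, repeat the argument with these two letters in place of $\lb,\lb'$.
In every other case it is a reduced word, up to a diagonal factor at one end,
and so it is flat.

In (ii), the matrix is a reduced word up to diagonal factors. In (iii), the
case $p=p'=0$ is $(\mathrm G_t)$, and the case where exactly one of $p,p'$
vanishes is (ii). Otherwise factor out the two head letters, and apply (i) and
$(\mathrm G_t)$.

Now let $x,\tilde x$ be variables of block $k$ with depth at most $t+1$. By (i)
and (ii), for each $\varrho$, the bounded quantity
$\inner{\nabla x_i(G')}{\nabla\tilde x_i(G)}$ converges in $L^2$ to a constant.
Let $\Sigma_{x\tilde x}$ be its integral over $\varrho$. For every
trigonometric exponential $F$ of these variables, \eqref{eq:cov} gives
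\[
\E\,x_iF(\omega_{k,i})=\sum_{\tilde x}\Sigma_{x\tilde x}\,
\E\,\partial_{\tilde x}F(\omega_{k,i})+o(1).
\]
So every subsequential limit of $\omega_{k,i}$ has the characteristic function
of $N(0,\Sigma)$.

It remains to identify $\Sigma$. By (ii), seeds and fields are uncorrelated.
Suppose two fields come from different blocks, or only one of them contains
$Q$. Then their paths have different sequences of types, so their covariance is
zero. Finally, take messages $\Phi_lf$ and $\Phi_l\tilde f$. By (i), the
covariance of their fields without $Q$ is $\int_0^1\sum[w,w']\,d\varrho$, where
the sum runs over seeds and over the paths in the two Jacobians. By (iii) in
block $l$ and \eqref{eq:cov}, this same integral equals
\[
\lim\E f(\omega_{l,j})\tilde f(\omega_{l,j})=\E f(\Omega_l)\tilde f(\Omega_l).
\]
Prepending $Q$ to both paths multiplies $[w,w']$ by
$\mean(Q^2)=(1-\delta)/\delta$. These are the covariances in
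Definition~\ref{def:program}. \qed

\section{Uniform bounds}\label{app:uniform}

The first lemma is a variant of the Maurey--Pisier argument \cite{Pis}.

\begin{lemma}\label{lem:tail}
Let $F$ be an odd $\bar\nu$-Lipschitz function of a standard Gaussian vector.
If $\Prob\{\norm{\nabla F}_2>\nu\}\le p$, then for all $u>0$
\[
\Prob\{F>u\}\le\exp\bigl(-u^2/(2\pi^2\nu^2)\bigr)+\pi\bar\nu p/u .
\]
\end{lemma}

\begin{proof}
Put $G_\vartheta=G\cos\vartheta+\tilde G\sin\vartheta$. By oddness,
\[
F(G)=-\frac12\int_0^\pi\inner{\nabla F(G_\vartheta)}{\dot G_\vartheta}\,
d\vartheta ,
\]
where $G_\vartheta$ and $\dot G_\vartheta$ are independent standard Gaussian
vectors. Split the integrand according to whether
$\norm{\nabla F(G_\vartheta)}_2\le\nu$. By Jensen's inequality, the first part
has moment generating function at most $\exp(\lambda^2\pi^2\nu^2/8)$. The
second has $L^1$ norm at most $\pi\bar\nu p/2$. Apply the Chernoff and Markov
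bounds at level $u/2$.
\end{proof}

\begin{lemma}[Removing rare large coordinates]\label{lem:repair}
There is $c_L>0$, depending only on $L$, such that the following holds for
every fixed $M\ge1$. Let $r\in\R^N$ be an odd $M$-Lipschitz function of a
standard Gaussian vector, with $\max_j\Prob\{|r_j|>\frac12\}\le c_LM^{-4}$.
Then $\norm r_\ast\le2$ with overwhelming probability.
\end{lemma}

\begin{proof}
Put $r^0=r$, $r^{t+1}=H\soft_{2^{-t}}(r^t)$ and $I_t=\{j:|r_j^t|>2^{-t}\}$.
Then $r^t$ is odd and $L^tM$-Lipschitz, and
$\norm{r^t}_\ast\le2^{-t}+\norm{r^{t+1}}_\ast$. It suffices to show that some
$I_t$ is empty. Set $\mu=2\varepsilon$ and
\[
M_t=2\pi M(2L)^{t+1},\quad\alpha_t=(M_tM_{t+1})^{-2},\quad
q=\frac1{M_0^2\mu},\quad k_0=16M^2q,\quad
k_t=\lceil q/M_t^2\rceil\ \ (t\ge1).
\]
Define $c_L$ by $c_LM^{-4}=\alpha_0/2$. Note that $q/\log n\to\infty$. Let
$T\ge1$ be the first index with $k_T=1$. Put $p_0=e^{-q}$ and
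$p_{t+1}=(2/\alpha_{t+1})^{k_{t+1}}M_tp_t$. We claim that for $t<T$ and every
deterministic $x\in\R^N$,
\begin{equation}\label{eq:spread}
\Prob\bigl\{\norm{x_{I_t}}_2^2>\alpha_t\norm x_2^2+k_t\norm x_\infty^2\bigr\}
\le p_t .
\end{equation}

\emph{Base case.} The function $\norm{x\circ\min\{1,(2|r|-1)_+\}}_2$ dominates
$\norm{x_{I_0}}_2$. It is $2M\norm x_\infty$-Lipschitz, and its mean is at most
$\sqrt{\alpha_0/2}\,\norm x_2$. Gaussian concentration gives
\eqref{eq:spread} for $t=0$.

\emph{From weighted sums to sets.} Assume \eqref{eq:spread} for some $t<T$. Fix
a set $J$ of size $k=k_{t+1}$ and a sign vector $s$ supported on $J$. By
\eqref{eq:H}, $x=Hs$ satisfies $\norm x_2^2\le L^2k$ and
$\norm x_\infty\le\mu k$. The odd function
$F=\inner s{r^{t+1}}=\inner x{\soft_{2^{-t}}(r^t)}$ has
$\norm{\nabla F}_2\le L^tM\norm{x_{I_t}}_2$ almost everywhere. Apply
Lemma~\ref{lem:tail} with $p=p_t$ and
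\[
u=2^{-t-1}k,\qquad\bar\nu=L^{t+1}M\sqrt k,\qquad
\nu^2=L^{2t+2}M^2k^2(\alpha_t/k+k_t\mu^2).
\]
We have $M_t^2\alpha_t/k\le1/q$. We also have $M_t^2k_t\mu^2\le1/q$, because
$k_0\le M_0^2q$ and $k_t\le2q/M_t^2$ for $1\le t<T$. Hence
$\Prob\{F>u\}\le e^{-q}+M_tp_t/2\le M_tp_t$. A union bound over the signs gives
\begin{equation}\label{eq:sets}
\Prob\{J\subset I_{t+1}\}\le2^kM_tp_t .
\end{equation}

\emph{From sets to weighted sums.} For any $x\ne0$, sum
$x_{j_1}^2\cdots x_{j_k}^2$ over ordered $k$-tuples of distinct elements of
$I_{t+1}$. By \eqref{eq:sets}, this sum has mean at most
$\norm x_2^{2k}\,2^kM_tp_t$. On the event in \eqref{eq:spread} for $t+1$, it is
at least $(\alpha_{t+1}\norm x_2^2)^k$. Markov's inequality proves
\eqref{eq:spread} for $t+1$.

\emph{Assembly.} For $t\ge1$ we have $2M_{t-1}/\alpha_t\le M_t^6$ and
$M_t\ge2^{t+2}\pi$. Therefore
\[
\log p_{T-1}\le-q+12q\sum_{t\ge1}\frac{\log M_t}{M_t^2}\le-\frac{3q}4 .
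\]
Also $M_{T-1}\le M_0+\sqrt q$. Applying \eqref{eq:sets} with $t=T-1$ and $k=1$
gives $\Prob\{I_T\ne\emptyset\}\le2N(M_0+\sqrt q)e^{-3q/4}$. This is
$O(n^{-C})$ for every $C$.
\end{proof}

\end{document}
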